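\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\s}{\mathord{*}}

\title{A Short Proof of Entropy Minimization for Outputs in Deletion Channels via Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A uniformly random binary string of known length $n$ is sent through a deletion channel, and a string of length $m$ is received. Which received string leaves the least Shannon entropy in the posterior distribution of the input? Atashpendar, Mestel, Roscoe and Ryan used hidden word statistics to show that the answer is $\texttt{000\ldots}$ or $\texttt{111\ldots}$ when $m$ is fixed and $n$ is sufficiently large. We give a short proof that uses only the strict convexity of $t\log t$. It shows that the constant strings are the only minimizers for every $n>m\ge1$, and so settles the minimization conjecture at all finite lengths. The idea is to regard each embedding of the output as a partial specification of the input, and to change the specified ones to zeros, one input position at a time. No such step increases the entropy, and for a nonconstant output the first step can be chosen to decrease it.
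\end{abstract}

\section{Introduction}

How much is revealed about a secret key when some of its bits are disclosed in order, but their positions are withheld? This question arose in the analysis of quantum key distribution \cite{ryan2013}, and Atashpendar, Roscoe and Ryan \cite{atashpendar2015} recast it as a problem about deletion channels.

In that formulation, the key is a uniformly random string $y$ of $n$ bits, and an observer sees a subsequence $x$ of $m$ bits. The posterior probability of a candidate $y$ is proportional to the number $\omega_x(y)$ of occurrences of $x$ as a subsequence of $y$. If $H_n(x)$ denotes the entropy of this posterior, then the observer has learned $n-H_n(x)$ bits. Numerical evidence in \cite{atashpendar2015} led to the conjecture that, for given $n$ and $m$, the constant strings minimize $H_n(x)$ and the alternating strings maximize it.

The main theorem of Atashpendar, Mestel, Roscoe and Ryan \cite[Theorem IV.6]{hws} establishes the first half of this conjecture asymptotically: for every $m$ there is an $N$ such that the constant strings are the only minimizers whenever $n>N$. Their proof expands the entropy in the central moments of $\omega_x$, and bounds the error terms using the variance asymptotics and moment convergence of Flajolet, Szpankowski and Vall\'ee \cite{flajolet2006}. Here we compare the two entropies directly, without estimating either of them.

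\subsection{Results}

We prove that $H_n(x)$ is minimized exactly by the two constant strings for all $n>m\ge1$ (Theorem \ref{thm:main}). This is the theorem of \cite{hws} with $N=m$. For $m\ge2$ the threshold cannot be lowered, since every output has entropy zero when $n=m$. The proof is self-contained and rests on one convexity inequality, applied to pairs of inputs that differ in a single bit. In the same range of lengths, it also gives the result for R\'enyi entropies of positive order and for larger alphabets (Corollary \ref{cor:other}).

\subsection{Structure}

Section \ref{sec:related} discusses earlier results and the origin of the method, and Section \ref{sec:framework} fixes the notation. The proof is in Section \ref{sec:proof}, together with an example and the two extensions. Section \ref{sec:conclusions} records what the argument leaves open.

\section{Related Work}\label{sec:related}

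Apart from the asymptotic theorem of \cite{hws}, the earlier proofs known to us concern one or two deletions. Atashpendar et al.\ \cite{clustering} treated binary minimization for $n-m\in\{1,2\}$ by classifying supersequences according to their weights, and then modifying the runs of $x$ so that the entropy falls at each step. Singhvi, Sabary, Bar-Lev and Yaakobi \cite{singhvi2025} determined both extremes for one deletion over any finite alphabet and refined the analysis of the binary two-deletion minimum. They also showed that constant binary outputs minimize the input entropy for any number of \emph{insertions}, a different problem in which the posterior is supported on subsequences of the output. More recently, Ma and Zhang \cite{ma2026} proved that the alternating strings are the binary maximizers for two deletions.

The plan of reaching the constant string through steps that lower the entropy is thus already present in \cite{clustering}. Our steps act on positions of the input instead of runs of the output, and the intermediate distributions need not be the posterior of any output. This freedom removes the need to count supersequences of each weight.

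The step itself is an instance of a classical technique. Pushing a configuration to one side of the cube, a coordinate at a time, is the compression or down-shift of extremal set theory \cite{kleitman1966,alon1983,frankl1983}, and is closely related to two-point rearrangement in analysis \cite{baernstein1976}. Compression has been combined with convexity in the study of Boolean functions of noisy inputs by Courtade and Kumar \cite{courtade2014} and by Li and M\'edard \cite[Theorem 3.2]{li2018}. Inequality \eqref{eq:twopoint} below is the two-term case of the majorization inequality \cite{hlp}. We claim no novelty for these tools. Our contribution is to apply them to the embeddings of $x$, and no result from these works is assumed in the proof.

\section{Framework}\label{sec:framework}

\subsection{Subsequence Embeddings and Entropy}

\paragraph{Notation} Throughout, $n>m\ge1$. We write $[a]^k$ for the string of $k$ copies of the symbol $a$, and juxtaposition for concatenation. Logarithms are to base $2$, and $0\log0=0$.

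\paragraph{Masks and Weights} A \emph{mask} is a set of $m$ positions $1\le i_1<\dots<i_m\le n$. For $x\in\{0,1\}^m$ and $y\in\{0,1\}^n$, the \emph{weight} $\omega_x(y)$ counts the masks with $y_{i_1}\cdots y_{i_m}=x$. Each mask is counted for $2^{n-m}$ strings $y$, so the total weight is
\[
\mu=\sum_y\omega_x(y)=\binom nm2^{n-m},
\]
whatever the string $x$.

\paragraph{Entropy} If bits are deleted independently with probability $d\in(0,1)$, the input $y$ yields the output $x$ with probability $\omega_x(y)d^{n-m}(1-d)^m$. Under the uniform prior, the posterior probability of $y$ is therefore $\omega_x(y)/\mu$. Its entropy is
\begin{equation}\label{eq:entropy}
H_n(x)=-\sum_y\frac{\omega_x(y)}{\mu}\log\frac{\omega_x(y)}{\mu}
=\log\mu-\frac1\mu\sum_y\omega_x(y)\log\omega_x(y).
\end{equation}

\subsection{Templates}

A \emph{template} is a string in $\{0,1,\s\}^n$. It \emph{matches} $y\in\{0,1\}^n$ if it agrees with $y$ at every position where it does not have a $\s$. For a finite list $T$ of templates, let $w_T(y)$ be the number of entries of $T$ that match $y$.

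Let $T_x$ be the list of the $\binom nm$ templates obtained by writing $x$ along a mask and $\s$ elsewhere. For example, when $n=3$ the list $T_{01}$ consists of $01\s$, $0\s1$ and $\s01$. By definition, $w_{T_x}=\omega_x$.

\section{Comparing Entropies using Compression}\label{sec:proof}

Fix a strictly convex function $\phi:[0,\infty)\to\mathbb R$, and set
\[
\Phi(T)=\sum_{y\in\{0,1\}^n}\phi\bigl(w_T(y)\bigr).
\]
When $\phi(t)=t\log t$, equation \eqref{eq:entropy} reads $H_n(x)=\log\mu-\Phi(T_x)/\mu$, so our task is to maximize $\Phi(T_x)$.

\subsection{Compressing One Position}

To \emph{compress} a list at position $i$, change the $i$th symbol to $0$ in every template whose $i$th symbol is $1$.

\begin{lemma}\label{lem:compress}
Compressing a list $T$ at position $i$ does not decrease $\Phi(T)$. It strictly increases $\Phi(T)$ if there are strings $y^0,y^1$, differing only at position $i$, that are matched by templates of $T$ with $i$th symbols $0$ and $1$ respectively.
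\end{lemma}

\begin{proof}
Split $\{0,1\}^n$ into pairs $y^0,y^1$ that differ only at position $i$, where they have $0$ and $1$ respectively. Fix a pair. Among the templates that match at least one of its two strings, let $a$, $b$ and $c$ be the numbers with $i$th symbol $\s$, $0$ and $1$. Compression changes the weights of $(y^0,y^1)$ from
\[
(a+b,\ a+c)\qquad\text{to}\qquad(a+b+c,\ a).
\]
It therefore suffices to show that
\begin{equation}\label{eq:twopoint}
\phi(a+b)+\phi(a+c)\le\phi(a+b+c)+\phi(a),
\end{equation}
with strict inequality when $b,c>0$. If $b=0$ or $c=0$, the two sides are the same. Otherwise, put $\lambda=b/(b+c)$ and add the two convexity inequalities
\begin{align*}
\phi(a+b)&<\lambda\,\phi(a+b+c)+(1-\lambda)\,\phi(a),\\
\phi(a+c)&<(1-\lambda)\,\phi(a+b+c)+\lambda\,\phi(a).\qedhere
\end{align*}
\end{proof}

\subsection{Minimal Entropy}

\begin{theorem}\label{thm:main}
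For all $n>m\ge1$ and all $x\in\{0,1\}^m$,
\[
H_n(x)\ge H_n\bigl([0]^m\bigr),
\]
with equality if and only if $x\in\{[0]^m,[1]^m\}$.
\end{theorem}

\begin{proof}
Complementing $x$ only permutes the weights $\omega_x(y)$. Hence the two constant strings have the same entropy, and we may assume that a nonconstant $x$ has the form $u\,01\,v$ for some possibly empty strings $u,v$. We show that
\begin{equation}\label{eq:strict}
\Phi(T_x)<\Phi\bigl(T_{[0]^m}\bigr).
\end{equation}

Compressing $T_x$ at all $n$ positions, in any order, turns every $1$ into a $0$ and leaves every $\s$ in place. The result is $T_{[0]^m}$, and by Lemma \ref{lem:compress} no step decreases $\Phi$.

To make the first step strict, begin at position $i=|u|+2$. With $k=n-m-1\ge0$, the list $T_x$ contains
\begin{align*}
&u\,\s01\,v\,[\s]^k,\quad\text{which matches}\quad y^0=u\,001\,v\,[0]^k,\\
&u\,01\s\,v\,[\s]^k,\quad\text{which matches}\quad y^1=u\,011\,v\,[0]^k.
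\end{align*}
These templates have $i$th symbols $0$ and $1$, and $y^0,y^1$ differ only at position $i$. Lemma \ref{lem:compress} now gives \eqref{eq:strict}. Taking $\phi(t)=t\log t$ in \eqref{eq:strict} and using \eqref{eq:entropy}, we obtain $H_n(x)>H_n([0]^m)$.
\end{proof}

Table \ref{tab:example} follows the proof in the smallest case. Its middle row is not the template list of any output.

\begin{table}[ht!]
\caption{Compression for $x=01$ and $n=3$, with $\phi(t)=t\log t$}
\label{tab:example}
\centering
\begin{tabular}{lllc}
Stage & Templates & Nonzero weights & $\Phi$\\
\hline
$T_{01}$ & $01\s,\ 0\s1,\ \s01$ & $2,2,1,1$ & $4$\\
after position $2$ & $00\s,\ 0\s1,\ \s01$ & $3,1,1,1$ & $3\log3\approx4.75$\\
after position $3$ & $00\s,\ 0\s0,\ \s00$ & $3,1,1,1$ & $3\log3\approx4.75$\\
\hline
\end{tabular}
\end{table}

A string with exactly $j$ zeros contains $[0]^m$ in $\binom jm$ ways, so the minimum in Theorem \ref{thm:main} is
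\[
H_n\bigl([0]^m\bigr)=\log\mu-\frac1\mu\sum_{j=m}^n\binom nj\binom jm\log\binom jm.
\]

\subsection{Other Entropies and Alphabets}

For $\alpha\in(0,\infty)\setminus\{1\}$, the R\'enyi entropy of order $\alpha$ of a distribution $p$ is $\frac1{1-\alpha}\log\sum_yp(y)^\alpha$. Order $1$ is the Shannon entropy, and order $\infty$ is the min-entropy $-\log\max_yp(y)$.

\begin{corollary}\label{cor:other}
Let $n>m\ge1$, and let the input be uniform on the strings of length $n$ over an alphabet of size $q\ge2$. For each $\alpha\in(0,\infty]$, the outputs of length $m$ whose posterior has least R\'enyi entropy of order $\alpha$ are exactly the $q$ constant strings.
\end{corollary}

\begin{proof}
Define weights, templates and $\Phi$ as before over $\{0,\dots,q-1\}$. The total weight $\binom nmq^{n-m}$ is again independent of $x$. Relabelling the alphabet permutes the weights, so the constant strings have equal entropy and a nonconstant $x$ may be written as $u\,01\,v$.

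A compression step now changes one chosen symbol $s\ne0$ to $0$ at position $i$. Only strings with $i$th symbol $0$ or $s$ change weight, and they pair up exactly as in Lemma \ref{lem:compress}. Performing all these steps, starting with $s=1$ and $i=|u|+2$, proves \eqref{eq:strict} as before.

For finite $\alpha$, take $\phi(t)$ to be $-t^\alpha$, $t\log t$ or $t^\alpha$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. For $\alpha=\infty$, no string matches both of the templates displayed in the proof of Theorem \ref{thm:main}, so $\max_y\omega_x(y)<\binom nm=\omega_{[0]^m}([0]^n)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusions}

Compression shows that, under a uniform prior and for every $n>m\ge1$, the constant outputs are the only ones of minimal posterior entropy. The argument always ends at a constant string, so it gives no comparison between two nonconstant outputs. In particular, it does not address the conjecture that alternating binary outputs maximize the Shannon entropy. That conjecture holds for one and two deletions \cite{singhvi2025,ma2026} and, to our knowledge, remains open in general.

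\end{document}
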